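\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Bayesian CP Tensor Completion Prunes Surplus Components from Nearly Minimal Samples\\ in the Small-Noise Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian CANDECOMP/PARAFAC (CP) decomposition is usually run with too many components, in the expectation that the posterior will switch off the surplus.
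We prove that the exact posterior does so for incomplete tensors.
Consider a generic tensor of order at least three, with bounded aspect ratios, smallest side $I$, and rank $r$.
Fit it at any working rank $R\ge r$, using independent components with a Gaussian scale-mixture prior.
If at least $C_0RI\log I$ random entries are observed, then with high probability over the mask the following holds as the noise level tends to zero: $r$ components converge to the true ones, and the other $R-r$ shrink to the noise level.
The noise level need not be known, and the rank may far exceed the side lengths.
For known noise we also find the log evidence up to a bounded term and the exact limiting error on the observed entries.
For the Gaussian prior, the recovery statement fails on every mask with fewer than $RI$ entries, so the sample size is optimal up to a factor of order $\log I$.
\end{abstract}

\begin{IEEEkeywords}
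Tensor completion, Bayesian inference, automatic rank determination, marginal likelihood, singular learning theory.
\end{IEEEkeywords}

\section{Introduction}
CP decomposition (CPD) writes a tensor as a sum of rank-one components \cite{kolda}.
In applications the number of components is unknown and many entries are missing.
Bayesian CPD handles both problems by starting from a generous working rank and letting the posterior suppress whatever the data do not need \cite{zhao,gh}.

Cheng \emph{et al.} \cite{source} made this approach scalable with a message-passing algorithm, CP-GAMP, designed for working ranks comparable to the mode dimensions.
In one of their ablations, with 20\% of the entries observed, disabling the pruning rule barely changes the error.
They attribute this to shrinkage by the posterior itself.
Their formal analysis assumes that the rank is known, so it leaves a basic question open.
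Does an overspecified CP posterior remove its surplus components, and how many observed entries does it need?

The likelihood cannot settle this question.
A surplus component can sit on an unobserved entry, split a true component in two, or cancel against other surplus components on the mask.
All these configurations fit the data perfectly, so the posterior chooses among them by prior volume.
The competition is close.
At noise level $\sigma$, a Gaussian prior gives probability about $\sigma^{sI}$ to the event that $s$ surplus components vanish, where $I$ is the smallest side.
It gives probability at least of order $\sigma^{s(I-1)+\Delta}$ to the event that they all hide in one slice of that mode and cancel on its $\Delta$ observed entries.
An estimate that loses a constant factor in the exponent cannot separate these events.

This paper answers the question in the small-noise limit, for generic tensors of order $N\ge3$ with bounded aspect ratios and Gaussian scale-mixture priors.
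There are three contributions.
First, we show that order $RI\log I$ random entries suffice for the posterior to recover the true components and prune all others, even when the noise variance is unknown.
This covers working ranks up to a constant times $I^{N-1}/\log I$.
Second, for known noise we compute the evidence and the error caused by overspecification.
Under the Gaussian prior, a surplus component costs $I$ degrees of freedom, although it has $1+\sum_n(I_n-1)$ parameters.
Third, we prove for the same prior that at least $RI$ entries are necessary, however they are chosen.
The main tool is a negative-moment bound for subsampled Khatri--Rao determinants, proved by an entropy argument.

\section{Related Work}
Singular learning theory expresses the asymptotic evidence of a nonidentifiable model through a learning coefficient and its multiplicity \cite{watanabe}.
Both are known for matrix factorization \cite{aoyagi}.
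The closest earlier work on tensors is that of Yoshida and Watanabe \cite{yoshida}, who give an upper bound on the coefficient for fully observed third-order CPD.
An upper bound needs only one family of parameters that fits the data.
Pruning needs the opposite inequality, and hence control of all such families, including those created by the mask.

Rousseau and Mengersen \cite{rousseau} proved that overfitted mixtures empty their extra components under a strong identifiability condition.
CPD lacks this property, because a component is linear in each factor.
Rank recovery is known for variational Bayesian principal component analysis \cite{nakajima}.
For Bayesian tensor estimation, Suzuki \cite{suzuki} obtained near-optimal prediction rates with a prior on the rank.
The analyses accompanying rank-adaptive message passing \cite{source,rowwise} are formal.

For completion at a known constant rank, Hamaguchi and Tanigawa \cite{hamaguchi} showed that about $I\log I$ random entries determine a generic tensor.
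Polynomial-time completion of random overcomplete third-order tensors is known with $rI^{3/2}$ entries, up to logarithms \cite{kivva}.

Our proof borrows several ideas.
The use of secant varieties for unique completion follows \cite{cruickshank,hamaguchi}.
Lemma~\ref{lem:matroid} is a form of Karger's matroid sampling theorem \cite{karger}, and Lemma~\ref{lem:weights} uses the contraction argument familiar from $\ell_1$ embeddings \cite{talagrand}.
The entropy averaging in Appendix~\ref{app:kr} adapts the usual proof of Shearer's inequality \cite{shearer}.
The division of a tensor into a core and arms resembles the measurement design of \cite{cross}, although here it is only a proof device.

\section{Bayesian CPD Model}
The unknown tensor is $\Z_0=\sum_{j=1}^r\X^0_j\in\R^{I_1\times\cdots\times I_N}$, with rank-one components $\X_j^0$.
We write $\theta_0$ for its factor matrices.
We observe
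\begin{equation}
Y=(\Z_0)_\Omega+\sigma\xi,
\end{equation}
where the subscript denotes restriction to the mask $\Omega$ and $\xi$ is standard Gaussian noise.
Norms are Euclidean.
The manifold of nonzero rank-one tensors has dimension
\[
d=1+\sum_{n=1}^N(I_n-1).
\]
The fitted model is $\Z=\sum_{j=1}^R\X_j$, with $1\le r\le R$.

\begin{assumption}[Format and sampling]\label{as:sample}
$N\ge3$ and $2\le I=I_1\le\cdots\le I_N\le\kappa I$.
Each entry belongs to $\Omega$ independently with probability $\rho\in(0,1]$, and
\begin{equation}\label{eq:sample}
\rho\, I_1\cdots I_N\ge C_0\,RI\log I .
\end{equation}
\end{assumption}

\begin{assumption}[Generic truth]\label{as:truth}
$\theta_0$ has a Lebesgue density and is independent of the mask and the noise.
\end{assumption}

\begin{assumption}[Scale-mixture prior]\label{as:prior}
Under the prior $\Pi$, the components are independent copies of
\[
\X=\tau\, g^{(1)}\circ\cdots\circ g^{(N)},
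\]
where the $g^{(n)}$ are independent standard Gaussian vectors and $\tau\ge0$ is an independent scale that is not almost surely zero.
\end{assumption}

The choice $\tau=1$ is the \emph{Gaussian prior} used for state evolution in \cite{source}.
Taking $\tau^{-2/N}$ to be Gamma distributed gives the \emph{Gaussian--Gamma prior} of \cite{zhao}.
Generalized hyperbolic priors \cite{gh} with fixed hyperparameters and component-level spike-and-slab priors are also included.

Put $F(t)=\Pi(\|\X\|\le t)$.
Up to a factor that does not depend on $R$, the evidence is
\begin{equation}
Z_R=\int e^{-\|Y-\Z_\Omega\|^2/(2\sigma^2)}\,d\Pi .
\end{equation}
Set $\X^0_j=0$ for $j>r$.
Let $\U(t)$ be the event that, after relabeling the fitted components,
\[
\|\X_j-\X_j^0\|\le t\qquad\text{for all }j\le R.
\]
These norms include the unobserved entries.

\section{Pruning, Evidence, and Sample Complexity}
\begin{theorem}\label{thm:main}
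There is $C_0=C_0(N,\kappa)$ such that, under Assumption~\ref{as:sample}, the mask has the following properties with probability at least $1-I^{-10}$.
They hold for every truth and prior satisfying Assumptions~\ref{as:truth} and~\ref{as:prior}, as $\sigma\to0$ with the mask fixed.
\begin{enumerate}
\item[(a)] \emph{Pruning and recovery.} For every $M=M(\sigma)\to\infty$,
\[
\Pi\bigl(\U(M\sigma)\mid Y\bigr)\to1\quad\text{in probability}.
\]
The same holds if the noise level is unknown and is given the scale-invariant prior $d\sigma/\sigma$.
\item[(b)] \emph{Evidence.}
\[
\log Z_R=rd\log\sigma+(R-r)\log F(\sigma)+O_P(1).
\]
\item[(c)] \emph{Error.} Suppose that $F(ut)/F(t)\to u^\alpha$ as $t\to0$, for every $u>0$.
Then the posterior mean $\widehat\Z_\Omega$ of the observed entries satisfies
\[
\sigma^{-2}\,\E_\xi\|\widehat\Z_\Omega-(\Z_0)_\Omega\|^2\to rd+(R-r)\alpha
\]
in probability over $\theta_0$.
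\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:gauss}
Under Assumptions~\ref{as:sample} and~\ref{as:truth}, take the Gaussian or the Gaussian--Gamma prior, and let $n_*$ be the number of modes of size $I$.
With probability at least $1-I^{-10}$ over the mask, Theorem~\ref{thm:main}(c) holds with $\alpha=I$, and
\begin{multline*}
-\log Z_R=\bigl(rd+(R-r)I\bigr)\log\tfrac1\sigma\\
-(R-r)(n_*-1)\log\log\tfrac1\sigma+O_P(1).
\end{multline*}
Moreover, among working ranks $1,\dots,R$, the evidence is maximized at $r$ with probability tending to one as $\sigma\to0$.
\end{corollary}

\begin{theorem}[Necessary sample size]\label{thm:lower}
Take the Gaussian prior, known noise, and a truth satisfying Assumption~\ref{as:truth}.
For every mask with
\[
|\Omega|<rd+(R-r)I,
\]
there is $\delta>0$ such that $\Pi(\U(\sigma^{1-\delta})\mid Y)\to0$ in probability as $\sigma\to0$.
In particular, this holds whenever $|\Omega|<RI$.
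\end{theorem}

\section{Method of Proof}
\subsection{Subsampled Khatri--Rao Determinants}
With the other modes fixed, the observed part of a slice is linear in one row of a factor matrix.
Its design matrix is a subsampled Khatri--Rao product.
The probability of fitting the slice is governed by the inverse determinant of this design.

\begin{proposition}\label{prop:kr}
For $N\ge3$ and $g\ge0$ there is $C_1=C_1(N,g)$ with the following property.
Let $2\le q\le p\le2q$, and let $\Omega_1,\dots,\Omega_p$ be independent Bernoulli$(\rho)$ subsets of $[q]^{N-1}$, where
\[
\Delta:=\rho q^{N-1}\ge C_1R\log q.
\]
Let $K$ have $R$ independent columns, each a tensor product of $N-1$ independent uniform unit vectors in $\R^q$.
Let $K_v$ consist of the rows of $K$ indexed by $\Omega_v$.
With probability at least $1-q^{-13}$ over the sets $\Omega_v$,
\begin{equation}\label{eq:kr}
\E_K\prod_{v=1}^p\det(K_v^\top K_v)^{-(q+g)/(2p)}<\infty .
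\end{equation}
\end{proposition}

The point is that the total exponent $q+g$ exceeds $q$.
To reach it, we restrict the masks to a growing random box.
We show that the excess in the logarithm of a regularized moment is bounded by a small multiple of its own rate of decrease.
It therefore decays exponentially as the box grows.
The proof is in Appendix~\ref{app:kr}.

\subsection{A Bound for Fixed Component Sizes}
Set
\begin{equation}\label{eq:pq}
q=\lfloor (I-1)/N\rfloor,\qquad p=I-(N-1)q.
\end{equation}
Then $q<p\le q+N$ and $Np\ge I+1$.
Let the vectors $z_j^{(n)}$ be independent and uniform on the shells $\{1/2\le\|z\|\le1\}\subset\R^{I_n}$.
For $w\in[0,\infty)^R$, put $\Z_w=\sum_jw_j\,z_j^{(1)}\circ\cdots\circ z_j^{(N)}$.

\begin{proposition}\label{prop:ball}
Under Assumption~\ref{as:sample} with $C_0$ large, the following holds with probability at least $1-I^{-11}$.
There are bounded sets $\G_1\subset\G_2\subset\cdots$, covering almost every $\theta_0$, such that for all $w$ and all $\eps>0$,
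\begin{multline}\label{eq:ball}
\int_{\G_L}\Prob_z\bigl(\|(\Z_w-\Z_0)_\Omega\|\le\eps\bigr)\,d\theta_0\\
\le C\eps^{r(d-Np)}\prod_{j=1}^R\min(1,\eps/w_j)^{Np}.
\end{multline}
The constant $C$ does not depend on $w$ or $\eps$.
\end{proposition}

At least $r$ weights must be of order one, and together with the prefactor they produce $\eps^{rd}$.
Raising a further weight from $\eps$ to $u\eps$ multiplies the prior mass by at most $u^I$ and the bound \eqref{eq:ball} by $u^{-Np}$.
Since $Np>I$, the surplus stays at the noise level.
Appendix~\ref{app:ball} proves Proposition~\ref{prop:ball}, and Appendices~\ref{app:main} and~\ref{app:lower} prove the theorems.

\section{Discussion and Limitations}
\subsection{Discussion}
Assumption~\ref{as:sample} holds for all large formats in the scaling of \cite{source}, where $\rho$ and the ratios $I_n/R$ are fixed.
It also allows $\rho$ to tend to zero.
Theorem~\ref{thm:main} shows that a sparsity-promoting prior is not needed for pruning, since the Gaussian prior suffices.
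This is specific to tensors.
For $N=2$, the Gaussian posterior is invariant under a common rotation of the columns of both factors, which spreads the signal over all $R$ components.

The prior does affect the cost of overspecification.
By part (c), a surplus component adds $I\sigma^2$ to the error under the Gaussian and Gaussian--Gamma priors.
It adds nothing to leading order if $\tau$ has an atom at zero.

In the terminology of \cite{watanabe}, Corollary~\ref{cor:gauss} corresponds to learning coefficient $(rd+(R-r)I)/2$ and multiplicity $1+(R-r)(n_*-1)$.
Thus discarding all but order $RI\log I$ entries changes neither quantity.
For $N=3$ and $\rho=1$, the upper bound of \cite{yoshida} exceeds this coefficient by $r-1$.

\subsection{Limitations}
The noise tends to zero after the format and mask are fixed, and we do not quantify how small it must be.
The results concern the exact posterior and give no convergence guarantee for CP-GAMP or variational inference.
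The entrywise Bernoulli--Gaussian prior of \cite{source} is not covered when its activity probabilities lie strictly between zero and one.
The logarithm in \eqref{eq:sample} is necessary for bounded $R$, because every slice must be sampled.
We do not know whether it is needed for large $R$.

\section{Conclusion}
For generic tensors of order at least three with bounded aspect ratios, an overspecified CP posterior with a Gaussian scale-mixture prior finds the rank and completes the tensor as the noise vanishes.
Order $RI\log I$ random entries suffice, and for the Gaussian prior $RI$ are necessary.

\appendices

\section{Properties of a Random Mask}\label{app:mask}
Throughout the appendices, the unnumbered constants $c,C$ and the terms $O(1)$ may depend on the format, the ranks, the mask, the prior, and $L$.
They never depend on $\eps,\sigma,t,M$, or $w$.
Since $\rho\le1$, taking $C_0$ or $C_1$ large forces $I$ or $q$ to be large, and we use this freely.
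A function on a grid is \emph{additive} if it has the form $\phi(e)=\sum_n\phi_n(e_n)$.

\begin{lemma}\label{lem:matroid}
Let a matroid of rank $k$ on $D$ elements have a transitive automorphism group.
A Bernoulli$(\rho)$ subset fails to span it with probability at most $ke^{-\rho D/k}$.
\end{lemma}
\begin{IEEEproof}
The image of a basis under a random automorphism meets a set $E$ in $k|E|/D$ elements on average.
Hence a flat of rank $k-y$ omits at least $yD/k$ elements.
Let the elements arrive at independent exponential times of rate one.
The rank deficit $y$ of the arrived set drops at rate at least $yD/k$, so its mean at time $\rho$ is at most $ke^{-\rho D/k}$.
Each element has then arrived with probability $1-e^{-\rho}\le\rho$.
\end{IEEEproof}

By \cite[Thm.~5.2]{aop}, the rank-$t$ CP map on a cubical grid of side $J$ and order $N\ge3$ has generic Jacobian rank $t(1+N(J-1))$ whenever $t\le J^{N-1}/N-J$.
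Adding a slice raises this rank by $t$, because a generic Khatri--Rao product with so few columns has full column rank.
By \eqref{eq:sample}, these facts apply for $t\le R+1$ to every subgrid with sides $J_n\ge I/2$.
The rows of the generic Jacobian form a matroid that is invariant under index permutations within each mode.
Lemma~\ref{lem:matroid} therefore gives the following statement.

\smallskip
\noindent\textbf{(J)} \emph{Fix $t\le R+1$ and a subgrid with sides $J_n\ge I/2$.
With probability at least $1-I^{-20}$, the observed entries of the subgrid have generic Jacobian rank $t(1+\sum_n(J_n-1))$ under the rank-$t$ CP map.}
\smallskip

For $t=1$, this says that an additive function on the subgrid is determined by its observed values.

\begin{lemma}[Stable completion]\label{lem:stable}
With probability at least $1-I^{-11}$ over the mask, for almost every $\theta_0$ there is $L<\infty$ with the following property.
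If $\X_1,\dots,\X_r$ are real tensors of rank at most one and
\[
\eta:=\Bigl\|\Bigl(\sum_{j\le r}\X_j-\Z_0\Bigr)_\Omega\Bigr\|\le1/L,
\]
then $\|\X_j-\X_j^0\|\le L\eta$ for all $j$, after relabeling.
\end{lemma}
\begin{IEEEproof}
We may assume that (J) holds on the full grid for $t=1,r,r+1$, and for $t=1$ on every grid obtained by deleting one slice.
By Lemma~\ref{lem:matroid}, we may also assume that $\Omega$ determines additive functions with values in $\mathbb F_2$.

Let $V\subset\mathbb C^\Omega$ be the closure of the set of restricted complex rank-one tensors.
It is an irreducible cone of dimension $d$ that spans $\mathbb C^\Omega$.
We use a theorem of Massarenti and Mella \cite{mm}: if the sums of $r+1$ points of such a cone form a set of dimension $(r+1)d$, and the Gauss map of its projectivization is generically finite, then a general sum of $r$ points has a unique decomposition into $r$ points.
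The dimension condition is (J).

To check the Gauss map, let $\mathcal A$ be the space of complex additive functions restricted to $\Omega$.
The tangent space at a general $x\in V$ is the pointwise product $x\mathcal A$.
Suppose that $x\mathcal A=x'\mathcal A$, and let $f=x/x'$.
For every slice $E$, the function $f\one_E$ belongs to $\mathcal A$.
Its additive extension vanishes on $\Omega\setminus E$, hence on the whole complement of $E$, and so it is constant on $E$.
Thus, on $\Omega$, the function $f$ depends on $e_1$ alone and also on $e_2$ alone.
Since $\Omega$ determines additive functions, $f$ is constant.
The Gauss map is therefore generically injective, and the theorem applies.

The addition map on $V^r$ is generically finite.
It is consequently finite, hence proper, over a Zariski open subset of the closure of its image.
For almost every $\theta_0$, it follows that $\eta\to0$ forces $(\X_j)_\Omega\to(\X_j^0)_\Omega$ up to relabeling.
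The tensors $\X_j^0$ have no zero entries and $\Omega$ meets every slice, so eventually $\X_j$ has no zero entries either.
The log-magnitudes of $\X_j/\X_j^0$ are additive over $\R$, and its signs are additive over $\mathbb F_2$.
Hence $\X_j\to\X_j^0$.
Finally, (J) with $t=r$ makes the restricted sum an immersion at $(\X_j^0)_{j\le r}$, which gives the linear bound.
\end{IEEEproof}

\begin{lemma}[Exact marginals]\label{lem:weights}
Let $\pi$ be a product of $N$ probability measures, each supported on at most $2q$ points and with atoms at most $C_2/q$.
Let $\Omega$ be a Bernoulli$(\rho)$ subset of its support, and put $\Delta=\rho q^{N-1}$.
With probability at least $1-4Nqe^{-c_2\Delta}$, there is a probability measure $\omega\le2\pi/\rho$ on $\Omega$ with the same one-dimensional marginals as $\pi$.
Here $c_2>0$ depends only on $N$ and $C_2$.
\end{lemma}
\begin{IEEEproof}
Put $\hat\pi=\pi\one_\Omega/\rho$.
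By the separating hyperplane theorem, it suffices to show that $\pi(\phi)\le2\hat\pi(\phi_+)$ for every additive $\phi$.
If $\pi(\phi)>0$, then $\pi(|\phi|)\le2\pi(\phi_+)$.
It is therefore enough that
\[
W:=\sup_{\pi(|\phi|)\le1}|\hat\pi(\phi_+)-\pi(\phi_+)|\le1/4.
\]
Symmetrization and contraction \cite[Lem.~6.3, Thm.~4.12]{lt} give, for $\lambda>0$ and independent random signs $\chi_e$,
\[
\E e^{\lambda W}\le\E\exp\Bigl(4\lambda\sup_{\pi(|\phi|)\le1}\Bigl|\sum_e\chi_e\hat\pi(e)\phi(e)\Bigr|\Bigr).
\]
We can take $\phi_n=\pi(\phi\mid e_n)-\frac{N-1}N\pi(\phi)$, so that $\pi(|\phi_n|)\le2$.
The supremum is then at most
\[
2N\max_{n,u}\Bigl|\sum_{e:\,e_n=u}\chi_e\frac{\hat\pi(e)}{\pi(e_n=u)}\Bigr|.
\]
There are at most $2Nq$ such sums.
Each has independent symmetric terms bounded by $C_2^{N-1}/\Delta$, and its variance has the same bound.
Hence $\E e^{\lambda W}\le4Nq\exp(64N^2C_2^{N-1}\lambda^2/\Delta)$ when $\lambda/\Delta$ is small enough.
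Apply Markov's inequality with $\lambda$ a small multiple of $\Delta$.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:kr}}\label{app:kr}
In this appendix $n=N-1\ge2$ is the number of factors in a column.
Put $a=q+g+1$ and $G=2g+7$.

Divide each unit vector by a coordinate of largest magnitude, called its \emph{peak}.
This changes the determinants by bounded factors.
There are finitely many choices of peaks, and for each choice the other coordinates have a bounded density on $[-1,1]^{q-1}$.
We may therefore fix the peaks, set them equal to one, and take all remaining \emph{free} variables to be independent and uniform on $[-1,1]$.
The entries $\mathbf k_j(e)$, $e\in[q]^n$, of column $j$ are then distinct squarefree monomials in the free variables of that column.

\smallskip
\noindent\textit{Step 1: good boxes.}
A \emph{$k$-box} is a set $S=S_1\times\cdots\times S_n$ with all $|S_\ell|=k$.
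Consider $q/4\le k\le q/3$.
For a mode $m$ and an index $u\notin S_m$, let $S+u$ be the box with $S_m$ enlarged by $u$.
Define the \emph{layer}
\[
\Lambda_{v,u}=\Omega_v\cap\bigl((S+u)\setminus S\bigr).
\]

Given the peaks of a column, define a probability measure $\pi_\ell$ on $S_\ell$ as follows.
If the peak lies in $S_\ell$, it receives mass $G/k$ and the remaining mass is spread evenly over the other points.
Otherwise $\pi_\ell$ is uniform.
For each mode $m$, consider the product measure on pairs $(v,e)$ under which
\begin{itemize}
\item $v$ is uniform on $[p]$;
\item $e_\ell$ has law $\pi_\ell$ for $\ell\ne m$;
\item $e_m$ is uniform on the non-peak indices outside $S_m$.
\end{itemize}
Lemma~\ref{lem:weights} applies with $C_2=4G$.
When it succeeds, it gives a measure $\omega$ on $\{(v,e):e\in\Omega_v\}$ with these marginals and with atoms at most $C_3/(p\Delta)$, where $C_3=C_3(N,g)$.

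Set $A=26C_3(N+4)$.
Call $S$ \emph{good} if such an $\omega$ exists for every $m$ and all $q^n$ choices of peaks, and if every layer has at most $\Delta/(A\log q)$ elements.
The size of a layer is binomial with mean at most $\Delta/q$.
It therefore exceeds this bound with probability at most $(3A\log q/q)^{C_1/A}$.
For large $C_1$, a union bound shows that a given box is bad with probability at most $q^{-N-20}$.
By Markov's inequality, with probability at least $1-q^{-13}$, the fraction of bad $k$-boxes is at most $q^{-N-5}$ for every $k$ in our range.
Fix such masks.
We also take $C_1\ge A$, so that $R\le\Delta/(A\log q)$.

\smallskip
\noindent\textit{Step 2: a variational formula.}
Let $0<\eps<1$ and $T=\log(1/\eps)$.
Define
\[
\Sigma_j=\eps^2\mathrm{Id}+\sum_{i\le j}\mathbf k_i\mathbf k_i^\top,
\]
\[
h_v^j(S)=\tfrac12\log\det\bigl(\eps^{-2}\Sigma_j[\Omega_v\cap S]\bigr),
\]
where brackets denote a principal submatrix.
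The average $h(S)=p^{-1}\sum_vh_v^R(S)$ is nonnegative and increasing in $S$.
Sylvester's determinant identity gives
\begin{align*}
\Phi_\eps&:=\prod_v\det(\eps^2\mathrm{Id}+K_v^\top K_v)^{-a/(2p)}\\
&=\exp\bigl(a(RT-h([q]^n))\bigr).
\end{align*}
Let $Q$ be the law of the free variables with density proportional to $\Phi_\eps$.
Let $\KL$ be its relative entropy with respect to the uniform law.
For a uniformly random $k$-box $S$, with any $k\le q$, put
\[
H_k=\E_S\E_Q\,h(S),\qquad E_k=a(RT-H_k)-\KL.
\]
Then $E_k$ is nonincreasing, $E_k\le aRT$, and $E_q=\log\E\Phi_\eps$.

\smallskip
\noindent\textit{Step 3: adding one column.}
Fix a good box $S$, a mode $m$, and a column $j$.
Order the free variables of the column in a way that does not depend on $S$.
Let $u\notin S_m$ be a non-peak index, and define
\[
D^j_{v,u}=h_v^j(S+u)-h_v^j(S).
\]
This is half the log-determinant of a Schur complement of $\eps^{-2}\Sigma_j$.
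It vanishes for $j=0$ and is nondecreasing in $j$.

List the entries of $\Omega_v\cap S$ first.
Then list those of $\Lambda_{v,u}$ in increasing lexicographic order of their monomials.
Perform the Cholesky factorization of $\Sigma_{j-1}[\Omega_v\cap(S+u)]$ in this order.
For $e\in\Lambda_{v,u}$, it yields a conditional variance $\eps^2\exp(2y_{v,e})$ and a residual
\[
f_{v,e}=\mathbf k_j(e)-\sum_{e'\text{ before }e}c_{e,e'}\,\mathbf k_j(e').
\]
The coefficients depend only on earlier columns.
Moreover, $y_{v,e}\ge0$ and $\sum_{e\in\Lambda_{v,u}}y_{v,e}=D^{j-1}_{v,u}$.

The rank-one determinant formula shows that
\[
h_v^j(S+u)-h_v^{j-1}(S+u)\ge T+\log|f_{v,e}|-y_{v,e},
\]
because the quadratic form in that formula is the sum of the squared standardized residuals.
Therefore
\begin{multline*}
h_v^j(S)-h_v^{j-1}(S)\ge T+\log|f_{v,e}|-y_{v,e}\\
-\bigl(D^j_{v,u}-D^{j-1}_{v,u}\bigr).
\end{multline*}

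Average this inequality against the measure $\omega=\omega_{j,m}$ from Step~1, whose $v$-marginal is uniform, and sum over $j$.
The last two terms contribute in total at most
\[
\frac{C_3}{p\Delta}\sum_{v,u}\bigl(R+|\Lambda_{v,u}|\bigr)D^R_{v,u}.
\]
Put $\mathcal L_{j,m}=\sum_{v,e}\omega_{j,m}(v,e)\log(1/|f_{v,e}|)$.
We obtain
\begin{multline}\label{eq:step3}
RT-h(S)\le\sum_j\mathcal L_{j,m}\\
+\frac{2C_3}{A\log q}\sum_{u\notin S_m}\bigl(h(S+u)-h(S)\bigr).
\end{multline}

\smallskip
\noindent\textit{Step 4: small residuals cost entropy.}
Keep $j$ fixed.
In this step $x$ ranges over the free variables of column $j$ in all modes.
We write $x\in S$ if its index belongs to the corresponding side of $S$, and $S_{<x}$ for the smaller variables in $S$.

Let $\delta(x\mid B)$ be the conditional relative entropy of $x$ under $Q$ with respect to the uniform law, given the variables in $B$ and all earlier columns.
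It is nonnegative and increasing in $B$.
Write $\delta_x$ for its value when $B$ consists of all smaller variables, and put $\KL_j=\sum_x\delta_x$.
The chain rule gives $\sum_j\KL_j=\KL$.
Revealing the variables in $S$ first also gives
\begin{equation}\label{eq:chain}
\sum_{x\in S}\delta(x\mid S_{<x})+\sum_{x\notin S}\delta(x\mid S)\le\KL_j.
\end{equation}

The residual $f=f_{v,e}$ is affine in each variable.
Regard the variable with index $u$ as larger than all variables in $S$.
Then $\mathbf k_j(e)$ is the lexicographically leading monomial of $f$, and its coefficient is one.
If $x$ is the largest variable in that monomial, then $f=f_1(x+f_0/f_1)$, where $f_0$ and $f_1$ involve only smaller variables.
Repeating this with $f_1$ gives, almost everywhere,
\[
f_{v,e}=\prod_{x\text{ in }\mathbf k_j(e)}(x-\psi_x).
\]
Besides the earlier columns, $\psi_x$ depends only on $S_{<x}$ if $x\in S$, and only on $S$ otherwise.

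For $\beta=1-1/q$, the integral $\int_{-1}^1|x-\psi|^{-\beta}dx$ is bounded uniformly in $\psi$.
If $\psi$ depends only on $B$ and the earlier columns, the variational inequality for relative entropy therefore gives
\[
\beta\,\E_Q\log(1/|x-\psi|)\le\delta(x\mid B)+O(1).
\]
Apply this to every factor and average over $m$.
The marginals of $\omega_{j,m}$ are known exactly.
A variable $x\in S$ in mode $\ell$ receives weight $\lambda_x=\frac{n-1}n\pi_\ell(x)$.
A variable outside $S$ receives weight at most $\lambda=1/(n(q-k-1))$.
Since $k\le q/3$ and $n\ge2$, we have $\lambda_x\ge\lambda$.
Using \eqref{eq:chain} and then $\delta(x\mid S_{<x})\le\delta_x$, we find
\begin{align}
&\frac\beta n\sum_m\E_Q\mathcal L_{j,m}-O(1)\nonumber\\
&\qquad\le\lambda\KL_j+\sum_{x\in S}(\lambda_x-\lambda)\,\delta(x\mid S_{<x})\nonumber\\
&\qquad\le\sum_x\delta_x\bigl(\lambda_x\one_{x\in S}+\lambda\one_{x\notin S}\bigr).\label{eq:step4}
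\end{align}

The last expression is defined and nonnegative for all boxes, good or bad.
For a uniformly random $k$-box, the expected $\pi_\ell$-mass of the peak is $G/q$.
By symmetry among the other $q-1$ indices, the mean coefficient of $\delta_x$ is
\begin{multline}\label{eq:load}
\frac{n-1}n\cdot\frac{1-G/q}{q-1}+\frac{q-k}{nq(q-k-1)}\\
\le\frac1q\Bigl(1-\frac{G-3}{2q}\Bigr)
=\frac1q\Bigl(1-\frac{g+2}q\Bigr)\le\frac\beta a.
\end{multline}

\smallskip
\noindent\textit{Step 5: decay of the excess.}
Average \eqref{eq:step3} over $Q$, $m$, and $S$.
On bad boxes use $RT-h(S)\le RT$.
The mean of the last sum in \eqref{eq:step3} is at most $q(H_{k+1}-H_k)$, since $S+u$ can be extended to a uniformly random $(k+1)$-box.
Put $\gamma=A\log q/(2C_3q)<1$.
By \eqref{eq:step4} and \eqref{eq:load},
\[
RT-H_k\le\frac{\KL}a+\frac{H_{k+1}-H_k}\gamma+\frac{RT}{q^{N+5}}+O(1).
\]
Since $aR\le2q^N$, this implies
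\[
E_k\le\gamma^{-1}(E_k-E_{k+1})+E_*,\qquad E_*=q^{-3}T+C.
\]
Equivalently, $E_{k+1}-E_*\le(1-\gamma)(E_k-E_*)$.
We can iterate at least $q/13$ times.
By the choice of $A$,
\[
E_q\le E_*+q^{-N-4}aRT\le2q^{-3}T+O(1).
\]
Thus $\E\Phi_\eps\le C\eps^{-2/q^3}$.

\smallskip
\noindent\textit{Step 6: removing the regularization.}
Let $s_*^2$ be the smallest eigenvalue among the matrices $K_v^\top K_v$.
On $\{s_*=0\}$ we have $\Phi_\eps\ge c\eps^{-a/p}$, so this event has probability zero.
On $\{\eps/2<s_*\le\eps\}$, regularization changes each determinant by a bounded factor, and one regularized determinant is $O(\eps^2)$.
The integrand in \eqref{eq:kr} is therefore at most $C\eps^{1/p}\Phi_\eps$ there.
Since $1/p>2/q^3$, the sum over dyadic $\eps$ converges.
\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:ball}}\label{app:ball}
Take $p,q$ from \eqref{eq:pq}.
Put $b=1/(4N\kappa)$, so that $q/I_m\ge2b$ for every $m$.
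Put $g=N+1+2(N+1)/b^2$.

\smallskip
\noindent\textit{Step 1: cores and arms.}
A \emph{split} chooses, in each mode $m$, disjoint index sets $B_{1,m},\dots,B_{N,m}$ with $|B_{m,m}|=p$ and $|B_{n,m}|=q$ for $n\ne m$.
Its $n$-th \emph{arm} is $\prod_mB_{n,m}$.
Its \emph{core} is $\prod_m([I_m]\setminus B_{m,m})$.

Call a split \emph{good} if two conditions hold.
First, the observed core has generic Jacobian rank $r(d-Np)$ as a function of $\theta_0$.
Second, for every $n$, the $p$ mode-$n$ slices of the mask in arm $n$ satisfy \eqref{eq:kr}.
By (J) and Proposition~\ref{prop:kr}, a given split is bad with probability at most $I^{-12}$.
Hence, with probability at least $1-I^{-11}$, the fraction of bad splits is at most $b/2$.
Fix such a mask.

For each good split, select a nonzero Jacobian minor of order $r(d-Np)$.
Let $\G_L$ be the compact set on which $\|\theta_0\|\le L$ and all these minors have magnitude at least $1/L$.
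These sets cover almost every $\theta_0$.
By the submersion theorem and compactness, uniformly in $y$,
\begin{multline}\label{eq:core}
\operatorname{vol}\{\theta_0\in\G_L:\|(\Z_0)_{\Omega\cap\mathrm{core}}-y\|\le\eps\}\\
\le C\eps^{r(d-Np)}.
\end{multline}

\smallskip
\noindent\textit{Step 2: choosing a split.}
A \emph{block} is the restriction $z_B$ of some $z=z_j^{(m)}$ to a set $B=B_{n,m}$ with $n\ne m$.
Let $\zeta_B$ be the $\lceil bq\rceil$-th smallest coordinate magnitude of $z_B/\|z_B\|$.
We claim that almost every configuration admits a good split for which
\begin{equation}\label{eq:select}
\prod_{\mathrm{blocks}}\|z_B\|^{-1}\le C\prod_{\mathrm{blocks}}\zeta_B^{-1/b}.
\end{equation}

Let $z_*$ be the $q$-th smallest coordinate magnitude of $z$.
Every block satisfies $\|z_B\|\ge z_*$.
A uniformly random $B$ contains a specified largest coordinate of $z$ with probability at least $2b$.
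Given this, Chebyshev's inequality shows that it contains at least $bq$ of the $q$ smallest coordinates with probability at least $3/4$.
When both events occur, $\zeta_B\le Cz_*$.
Among good splits, this still has probability at least $b$.
Since always $\zeta_B\le1$, averaging over good splits gives
\[
\E\log(1/\zeta_B)\ge b\,\E\log(1/\|z_B\|)-C.
\]
Summing over all blocks proves the claim.

It now suffices to prove \eqref{eq:ball} with the event \eqref{eq:select} imposed for one good split.
This event depends only on core coordinates.

\smallskip
\noindent\textit{Step 3: integrating the arms.}
Bound the law of the $z_j^{(m)}$ by a multiple of Lebesgue measure, with each block in its unit ball and all other coordinates in $[-1,1]$.
Fix $\theta_0$ and the core coordinates.
The observed part of slice $v$ of arm $n$ is
\[
K_{n,v}\operatorname{diag}(\tilde w)\,y,\qquad
\tilde w_j=w_j\prod_{m\ne n}\|(z_j^{(m)})_{B_{n,m}}\|.
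\]
Here $K_{n,v}$ is built from the normalized blocks, and $y\in[-1,1]^R$ lists the $v$-th coordinates of the vectors $z_j^{(n)}$.
Different slices involve disjoint variables $y$.

Integrate first over the coordinates $y_j$ with $\tilde w_j>\eps$.
The columns of $K_{n,v}$ have norm at most one, so deleting columns cannot decrease its Gram determinant.
The vectors $y$ that fit the slice within $\eps$ thus have volume at most
\[
C\det(K_{n,v}^\top K_{n,v})^{-1/2}\prod_j\min(1,\eps/\tilde w_j).
\]
Multiply these bounds over all $Np$ slices.
Then integrate the core constraint over $\theta_0$, using \eqref{eq:core}.
The result is at most the right side of \eqref{eq:ball} times the integral, over the event \eqref{eq:select}, of
\begin{equation}\label{eq:rest}
\prod_{n,v}\det(K_{n,v}^\top K_{n,v})^{-1/2}\prod_{\mathrm{blocks}}\|z_B\|^{-p}.
\end{equation}

\smallskip
\noindent\textit{Step 4: integrating the blocks.}
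By \eqref{eq:select} and $p\le q+N$, the second product in \eqref{eq:rest} is at most
\[
C\prod_{\mathrm{blocks}}\|z_B\|^{-(q-1)}\zeta_B^{-(N+1)/b}.
\]
In polar coordinates, the radial integrals converge.
The angular integral factors over the arms, because they use disjoint blocks.
In each arm apply H\"older's inequality with exponent $(q+g)/p$, whose conjugate is at most $2q/(g-N)$.
The determinant factor is finite by \eqref{eq:kr}.
In the other factor, each $\zeta_B^{-1}$ is raised to a power less than $bq$, by the choice of $g$.
This is integrable because $\Prob(\zeta_B\le u)\le Cu^{\lceil bq\rceil}$.
\hfill$\blacksquare$

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:gauss}}\label{app:main}
Fix a mask that satisfies Lemma~\ref{lem:stable}, Proposition~\ref{prop:ball}, and $|\Omega|\ge Rd+2$.
These conditions hold together with probability at least $1-I^{-10}$.
Shrink $\G_L$ so that, on it, Lemma~\ref{lem:stable} holds with constant $L$ and $\|\X_j^0\|\ge1/L$ for $j\le r$.
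The sets still cover almost every $\theta_0$.
Write
\[
s=R-r,\qquad k=rd+sI,\qquad \varphi(\sigma)=\sigma^{rd}F(\sigma)^s.
\]

\smallskip
\noindent\textit{The prior.}
Comparing chi densities for $\|g^{(1)}\|$ shows that, for $u\ge1$,
\begin{equation}\label{eq:dom}
\operatorname{Law}(\|\X\|)\le u^I\operatorname{Law}(u\|\X\|).
\end{equation}
In particular $F(ut)\le u^IF(t)$.
Let $w$ have the law of $2^N\|\X\|$ and be independent of the shell vectors.
Applying \eqref{eq:dom} with $u=2^N\prod_n\|z^{(n)}\|$ shows that the law of $\X$ is at most a constant times the law of $w\,z^{(1)}\circ\cdots\circ z^{(N)}$.
The latter tensor has norm at most $w$.
Since $Np\ge I+1$, summing over dyadic ranges of $w$ gives, for every $u>0$,
\begin{align}
\E\min(1,\eps/w)^{Np}&\le CF(\eps),\label{eq:w1}\\
\E\bigl[\min(1,\eps/w)^{Np};\,w>u\eps\bigr]&\le CF(\eps)/u.\label{eq:w2}
\end{align}
Also, the law of $\X$ has a positive continuous density on the manifold of nonzero rank-one tensors.

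\smallskip
\noindent\textit{The main estimate.}
Put $h=(\Z-\Z_0)_\Omega/\sigma$.
For $t\ge1$ and $1\le M\le1/\sigma$, we claim that
\begin{align}
\int_{\G_L}\Pi(\|h\|\le t)\,d\theta_0&\le Ct^k\varphi(\sigma),\label{eq:k1}\\
\int_{\G_L}\Pi\bigl(\|h\|\le t,\ \U(M\sigma)^c\bigr)\,d\theta_0&\le\frac{Ct^{k+1}}M\varphi(\sigma).\label{eq:k2}
\end{align}
Let $\eps=t\sigma$, suppose that $\|h\|\le t$, and order the components by decreasing norm.
The first $r$ components fit $(\Z_0)_\Omega$ within $\eps+R\|\X_{r+1}\|$, where $\X_{R+1}=0$.
Lemma~\ref{lem:stable} has two consequences.
If $\eps\le c$, then $\|\X_r\|\ge c$.
If $t\le cM$ and $\U(M\sigma)$ fails, then $\|\X_{r+1}\|>cM\sigma$.

Now average \eqref{eq:ball} over independent copies of $w$, with a union bound over the labels of the largest components.
The first $r$ components and the prefactor contribute at most $C\eps^{rd}$.
For $\eps\le c$ this follows from $w_j\ge c$, and for $\eps>c$ it is immediate.
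By \eqref{eq:w1}, the others contribute at most $CF(\eps)^s$.
This proves \eqref{eq:k1}.
If $t\le cM$, using \eqref{eq:w2} for component $r+1$ gives \eqref{eq:k2}.
If $t>cM$, then \eqref{eq:k2} follows from \eqref{eq:k1}.

Let $\mu_\sigma$ be the law of $h$ under $\Pi$, divided by $\varphi(\sigma)$.
Let $\mu_\sigma^M$ be the part contributed by $\U(M\sigma)^c$, and put $W(h)=(1+\|h\|)^{-k-2}$.
Summing over dyadic $t$ yields
\begin{equation}\label{eq:tight}
\int_{\G_L}\mu_\sigma(W)\,d\theta_0\le C,\quad
\int_{\G_L}\mu_\sigma^M(W)\,d\theta_0\le\frac CM.
\end{equation}
By Markov's inequality and Assumption~\ref{as:truth}, $\mu_\sigma(W)=O_P(1)$ and $\mu_\sigma^M(W)=O_P(1/M)$.
In the other direction, $\U(\sigma/R)\subset\{\|h\|\le1\}$.
Hence, for small $\sigma$,
\begin{equation}\label{eq:low}
\mu_\sigma(\|h\|\le1)\ge c(\theta_0)>0.
\end{equation}

\smallskip
\noindent\textit{Parts (a) and (b).}
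We have
\[
Z_R=\varphi(\sigma)\int e^{-\|\xi-h\|^2/2}\,d\mu_\sigma(h).
\]
For fixed $\xi$, the integrand is bounded above by a multiple of $W$ and bounded away from zero on the unit ball.
Thus \eqref{eq:tight} and \eqref{eq:low} prove (b).
They also show that $\U(M\sigma)^c$ has posterior mass $O_P(1/M)$.
Replacing $M$ by $\min(M,1/\sigma)$ if necessary gives (a) for known noise.

Integrating out an unknown noise level replaces the likelihood by a multiple of $\|\xi-h\|^{-|\Omega|}$.
Since $|\Omega|>Rd$, some nonzero polynomial vanishes on all possible vectors $\Z_\Omega$.
Let $P_0$ be its lowest nonzero homogeneous Taylor term at $(\Z_0)_\Omega$.
Every limit of attainable vectors $h$ as $\sigma\to0$ is a zero of $P_0$, whereas $P_0(\xi)\ne0$ almost surely.
So the attainable vectors stay a positive distance from $\xi$ for small $\sigma$.
As $|\Omega|\ge k+2$, the new likelihood satisfies the same upper and lower bounds on the support of $\mu_\sigma$.
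This completes (a).

\smallskip
\noindent\textit{Part (c).}
Let $\nu$ be the measure on tensors of rank at most one that has uniform factor directions and satisfies $\nu(\|\X\|\le u)=u^\alpha$.
For $\alpha=0$, it is the unit mass at zero.
Take the product of the Lebesgue measures on the $r$ tangent spaces at the $\X_j^0$ and of $s$ copies of $\nu$.
Let $\mu$ be its image under summation followed by restriction to $\Omega$.
Then $\mu$ is homogeneous of degree $k_\alpha=rd+s\alpha$.

For fixed $M$ and small $\sigma$, the event $\U(M\sigma)$ is a disjoint union of $R!/s!$ product sets.
Rescale each by $1/\sigma$ about its center.
Continuity of the prior density and the assumption on $F$ show that $\mu_\sigma-\mu_\sigma^M$ converges weakly.
Its limit is $c_*(\theta_0)$ times the part of $\mu$ in which all $R$ summands have norm at most $M$, where $c_*(\theta_0)>0$ does not depend on $M$.
Fatou's lemma and \eqref{eq:tight} give $\mu(W)<\infty$ for almost every $\theta_0$.
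Letting $M\to\infty$ and using \eqref{eq:tight} again, we obtain $\mu_\sigma(f)\to c_*\mu(f)$ in probability for every continuous $f$ with $|f|\le CW$.

Let $\langle\cdot\rangle_\sigma$ and $\langle\cdot\rangle$ denote averages under $\mu_\sigma$ and $\mu$ after tilting by $e^{-\|\xi-h\|^2/2}$ and normalizing.
For each $\xi$, we have $\langle h\rangle_\sigma\to\langle h\rangle$ in probability.
Jensen's inequality applied to $e^{\|\xi-h\|^2/4}$ gives
\[
\langle\|h\|^2\rangle_\sigma\le C\Bigl(1+\|\xi\|^2+\log_+\frac{\mu_\sigma(W)}{\mu_\sigma(\|h\|\le1)}\Bigr),
\]
and the same bound holds for $\mu$.
The logarithmic term is $O_P(1)$ and does not depend on $\xi$.
Dominated convergence therefore yields $\E_\xi\|\langle h\rangle_\sigma\|^2\to\E_\xi\|\langle h\rangle\|^2$ in probability.

By homogeneity, $\int e^{-\|\xi-uh\|^2/2}d\mu$ is proportional to $u^{-k_\alpha}$.
Differentiating at $u=1$ gives
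\[
\langle\|h\|^2\rangle-\xi^\top\langle h\rangle=k_\alpha.
\]
Gaussian integration by parts gives
\[
\E_\xi\,\xi^\top\langle h\rangle=\E_\xi\bigl[\langle\|h\|^2\rangle-\|\langle h\rangle\|^2\bigr].
\]
Hence $\E_\xi\|\langle h\rangle\|^2=k_\alpha$, which proves (c).

\smallskip
\noindent\textit{Proof of Corollary~\ref{cor:gauss}.}
The density of $-\log\|g^{(n)}\|$ at $x$ is bounded by a multiple of $e^{-I_nx}$, and is asymptotic to it as $x\to\infty$.
For both priors, $1/\tau$ has moments of every positive order.
Convolution therefore gives
\begin{equation}\label{eq:F}
F(t)\sim c\,t^I\bigl(\log(1/t)\bigr)^{n_*-1}.
\end{equation}
This proves the first two claims.
Setting some weights to zero in \eqref{eq:ball} shows that (b) holds on the same mask for every working rank $R'\in[r,R]$.
Thus $Z_{R'}/Z_r\to0$ in probability when $R'>r$.
When $R'<r$, Lemma~\ref{lem:stable} keeps the model a positive distance from $(\Z_0)_\Omega$, so $Z_{R'}$ is exponentially small in $\sigma^{-2}$.
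\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $k=rd+(R-r)I>|\Omega|$.
Let $y\in\R^k$ collect local coordinates for the first $r$ components, centered at the truth, and the first factors of the surplus components.
Fix the other surplus factors in their unit balls.
Uniformly in these factors,
\[
(\Z-\Z_0)_\Omega=Jy+O(\|y\|^2),
\]
where $J$ has bounded norm.
Choose a subspace of $\ker J$ of dimension $k-|\Omega|$.
If $y$ has norm at most $\sqrt\sigma$ along this subspace and at most $\sigma$ along its orthogonal complement, then the residual is $O(\sigma)$.
Consequently
\[
Z_R\ge c(\theta_0,\xi)\,\sigma^{(k+|\Omega|)/2}\ge c(\theta_0,\xi)\,\sigma^{k-1/2}.
\]
By \eqref{eq:F}, $\Pi(\U(t))\le C(\theta_0)\,t^k(\log(1/t))^{NR}$ for small $t$.
The likelihood in $Z_R$ is at most one, so $\delta=1/(4k)$ proves the theorem.
\hfill$\blacksquare$

\end{document}
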